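\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\title{Minimax estimation of circular trend surfaces from a single realization on a fixed domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
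\maketitle

\begin{abstract}
Wave and wind directions are recorded on bounded regions, and refining the grid does not weaken the correlation between two given locations. For a real-valued response with Gaussian errors, a smooth trend cannot be estimated consistently in this situation. In this paper, the circular problem is solved for the two standard error models, the wrapped and the projected Gaussian processes, with Mat\'ern covariance of fixed range and smoothness $\nu\ge1/2$. For $n$ grid observations and a trend of H\"older smoothness $s>\nu+1$, the exact order of the minimax integrated angular risk, up to a global rotation, is derived. It is $1$ under wrapped errors, $\log\log n/\log n$ under projected errors with a spherical latent covariance matrix, and $n^{-s/[(s+1)(\nu+1)]}$ under all other projected errors. Hence, under projected errors, trend and spatial correlation can be separated from one realization, although kernel smoothers of the sine and cosine components fail to do so. A single estimator attains the last two rates without knowing the latent mean, covariance matrix or range.
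\end{abstract}
\textit{Keywords:} Angular risk, Circular data, Infill asymptotics, Minimax rate, Projected Gaussian process

\section{Introduction}

Directions of waves, winds and currents are circular data with strong spatial dependence. Two constructions are commonly used to model them. \citet{jona2012} wrapped a real Gaussian process around the circle, whereas \citet{wang2014} took the argument of a bivariate Gaussian process, obtaining the projected Gaussian process. Both were applied to wave directions in the Adriatic Sea.

When the goal is to reconstruct a trend surface, smoothing methods avoid a parametric form for the trend. \citet{dimarzio2013} proposed to smooth the sine and cosine of the response and to take the angle of the result. \citet{meilan2021} derived the asymptotic variance of this estimator under spatial correlation, assuming that the correlation range shrinks as the sample size grows. Recently, \citet{chouaf2026} obtained uniform rates and a central limit theorem for manifold-valued trends, also in a scheme where the range vanishes relative to the region. However, the range of a given sea state does not depend on the grid. Accordingly, the simulations of \citet{meilan2021} use wrapped and projected errors of fixed range on the unit square. The estimation errors reported there decrease slowly. In their Table 5, for the longest range and the best bandwidth, quadrupling the sample size only takes the error from $0.0620$ to $0.0525$. This raises a question that precedes bandwidth selection: can the trend be separated from the correlated errors at all?

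In the Euclidean Gaussian setting, the answer is negative. Adding a smooth function to a Mat\'ern process on a bounded region yields an equivalent measure, so no consistent estimator exists \citep[see][]{lahiri1996,stein1999}. Positive fixed-domain results concern features that are visible at small scales. For instance, \citet{chan2004} estimated the fractal dimension of a transformed Gaussian field, \citet{anderes2009} recovered a deformation of the plane, \citet{datta2025} considered the slope on a rough covariate, and \citet{castruccio2026} developed an efficiency theory for covariance parameters. A smooth circular trend seems to be of a different nature, since it leaves the small increments of the data asymptotically unchanged.

In the present work, it is shown that this intuition fails for every projected Gaussian error in the class considered, and the optimal rates are determined. For exponential covariance, twice differentiable trends and the latent covariance matrix used by \citet{meilan2021}, the minimax risk is of order $n^{-4/9}$. The reason is that the local variance of the directions is itself an observable random field. Its own variation, and its covariation with the directions, reveal the angle between the latent vector and the axes of its covariance ellipse. If this ellipse is a circle, that information disappears. The gradient of the trend still leaves a weak trace at each scale, and a logarithmic rate results. To our knowledge, neither consistency nor minimax rates had been established for this problem.

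Several tools come from other areas. Our statistics are spatial analogues of estimators of leverage and of volatility of volatility \citep{wangmykland2014,vetter2015}. The loss of rate caused by a latent volatility was studied in one dimension by \citet{hoffmann2002} and \citet{chong2024}. The estimator for the spherical case is related to the quadratic phase estimators of \citet{anderes2016}. The proofs use a finite-range decomposition in the manner of \citet{bauerschmidt2013}, the representation of scores as Gaussian divergences \citep{gobet2001}, and the argument behind the van Trees inequality \citep{gill1995}.

The remaining sections are arranged as follows. Section~\ref{sec:model} presents the model and the estimators. The minimax rates are stated in Section~\ref{sec:theory}, where local averaging is also shown to be inconsistent. Section~\ref{sec:con} discusses the scope of the results. The main proof is given in the Appendix.

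\section{Regression model and estimators}\label{sec:model}

The sampling scheme, the error processes and the loss are described in Section~\ref{sec:mod}. The estimator is then built in two parts, in Sections~\ref{sec:est1} and~\ref{sec:est0}.

Throughout, $\R^2$ is identified with $\mathbb C$, $|\cdot|$ is the Euclidean norm of a vector or array, and $\|\cdot\|_D$ is the norm of $L^2(D)$, with $D=[0,1]^2$. The Fourier transform of a function or measure $a$ is $\tilde a(k)=\int e^{\ii k\cdot z}a(\mathrm dz)$. Constants, including those in $\lesssim$ and $\asymp$, may depend on the error parameters and on the smoothness class, but not on $n$ or on the trend.

\subsection{A circular regression model on a fixed domain}\label{sec:mod}

Let $n$ be a perfect square, $\delta=n^{-1/2}$, and let $X_1,\dots,X_n$ be the points of $\delta\{1,\dots,\sqrt n\}^2$. The responses are
\begin{equation}\label{model}
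\Theta(X_i)=[m(X_i)+\varepsilon(X_i)]\ (\mathrm{mod}\ 2\pi),\qquad i=1,\dots,n.
\end{equation}
Let $Z=(Z_1,Z_2)^\top$ have independent centered Gaussian components with Mat\'ern covariance
\[
\Cov[Z_j(x),Z_j(0)]=\int e^{\ii k\cdot x}f(k)\dd k,\qquad f(k)=(\alpha^2+|k|^2)^{-1-\nu}.
\]
The case $\nu=1/2$ is the exponential model with range $1/\alpha$. The wrapped and projected errors are
\[
\text{(W)}\quad\varepsilon=\mu+\sigma Z_1,\qquad\qquad
\text{(P)}\quad\varepsilon=\arg Y,\quad Y=\mu+T^{1/2}Z,
\]
with $\mu\in\R$ and $\sigma>0$ in (W), and with $\mu\in\R^2$ and $T$ positive definite in (P). The complex number
\[
\kappa=(T_{11}-T_{22}+2\ii T_{12})/\tr T
\]
has modulus less than one and vanishes exactly when $T$ is a multiple of the identity. In the simulations of \citet{meilan2021}, $\nu=1/2$ and $\kappa=0.9\,\ii$.

The loss is the integrated angular error up to a global rotation,
\[
\LL(\hat m,m)=\min_{c\in\R}\int_D\{1-\cos[\hat m(x)-m(x)-c]\}\dd x=\tfrac12\min_{c\in\R}\|e^{\ii\hat m}-e^{\ii c}e^{\ii m}\|_D^2 .
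\]
Its square root is a pseudometric. The rotation cannot be dispensed with (Remark~\ref{rem:rot}), and it makes a condition on the mean direction of $\varepsilon$ unnecessary.

The H\"older ball $\mathcal C^s(L)$ consists of the real functions on $D$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, those of that order being H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

\subsection{An estimator for nonspherical latent covariance}\label{sec:est1}

Consider model (P). For functions of $y\ne0$, put $\Gamma(g,g')=\nabla g^\top T\nabla g'$. Up to a scale factor, this is the covariance of small increments of $g(Y)$ and $g'(Y)$ near a location where $Y=y$. With $G(y)=\arg y$, define
\[
V=\Gamma(G,G),\qquad\beta=\frac{\Gamma(G,V)}{V^2},\qquad\gamma=\frac{\Gamma(V,V)}{V^3},\qquad w=1+\frac\gamma4-\frac{3\beta^2}{16}.
\]
Let $T_{rr},T_{ra},T_{aa}$ be the entries of $T$ in the basis $e_r=y/|y|$, $e_a=\ii e_r$. Then
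\[
\nabla G=\frac{e_a}{|y|},\qquad V=\frac{T_{aa}}{|y|^2},\qquad\nabla\log V=-\frac2{|y|}\Big(e_r+\frac{T_{ra}}{T_{aa}}e_a\Big).
\]
Since $|Y|$ is unobserved, any value of the local variance $V(Y)$ is compatible with any error. In contrast,
\[
\beta=-\frac{4T_{ra}}{T_{aa}},\qquad\gamma=\frac{4T_{rr}}{T_{aa}}+\frac{12T_{ra}^2}{T_{aa}^2},\qquad w=\frac{\tr T}{T_{aa}}\ge1
\]
depend only on $\arg y$. As $T_{rr}-T_{aa}+2\ii T_{ra}=e^{-2\ii G}\kappa\tr T$, it follows that
\begin{equation}\label{identity}
e^{2\ii\Theta}\,[w(Y)-2-\ii\beta(Y)/2]=w(Y)\,\zeta,\qquad\text{where }\zeta=\kappa e^{2\ii m}.
\end{equation}
Thus $\zeta$ is determined by local features of the data. They are estimated as follows.

Choose a block size $t$ and a bandwidth $b$, both of the form $2^j\delta$, with
\[
t\asymp n^{-1/(2\nu+2)},\qquad b\asymp t^{1/(s+1)}.
\]
Let $\lambda=1-\nu$ if $\nu<1$ and $\lambda=1$ otherwise. Put $\eta=\lambda/[12(\nu+1)(s+1)]$, and fix an even integer $p\ge(2\nu+3)/\eta$.

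A finitely supported family of weights $a$ acts by $aF(x)=\sum_za(z)F(x+z)$. For even families, write $\langle a,a'\rangle=\int\tilde a\,\tilde a'\,|k|^{-2-2\nu}\dd k$. If $\tau_h$ is the shift by $(h,0)$, let
\[
\Delta_h=(\tau_h+\tau_{-h})(\tau_h-\tau_{-h})^p,\qquad d_h=\Delta_h/\langle\Delta_h,\Delta_h\rangle^{1/2}.
\]
The denominator is a constant times $h^\nu$. The weights of $\Delta_h$ are integers, located at odd multiples of $(h,0)$. When $\Delta_h$ is applied to angles, its value is reduced to $(-\pi,\pi]$.

Let $P$ be the uniform average over $\delta\mathbb Z^2\cap[-t,t]^2$. For an integer $\Lambda\ge10(p+1)$, put
\[
a_0=d_{\Lambda t},\qquad a_l=d_{(\Lambda+4l)t}P\quad(l=1,2),\qquad c_{jl}=\langle a_j,a_l\rangle .
\]
After rescaling $k$ by $\Lambda t$, dominated convergence shows that $c_{jl}\to1$ as $\Lambda\to\infty$, uniformly in $n$. Fix $\Lambda$ so that all $c_{jl}\ge1/2$. At every design point where the required data are available, compute
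\begin{gather*}
S=P[(d_\delta\Theta)^2],\qquad A=d_{\Lambda t}\Theta,\qquad B_l=d_{(\Lambda+4l)t}S\quad(l=1,2),\\
F_1=AB_1/S^2,\qquad F_2=B_1B_2/S^3,\qquad F_3=A^2B_1B_2/S^4,
\end{gather*}
with each $F_j$ truncated to $[-n^\eta,n^\eta]$. Noisy versions of $w(Y)$ and of the left-hand side of (\ref{identity}) are
\begin{equation}\label{pseudo}
\hat w_0=1+\frac{F_2}{4c_{12}}-\frac{3(F_3-F_2)}{32c_{01}c_{02}},\qquad
\hat w_1=e^{2\ii\Theta}\Big(\hat w_0-2-\frac{\ii F_1}{2c_{01}}\Big).
\end{equation}

Divide $D$ into equal squares with side between $b$ and $2b$. In each square, let $I$ be the set of points where (\ref{pseudo}) is available. Let the vector $\mathbf e(x)$ list a basis of the real polynomials of degree less than $s$, orthonormal for the uniform distribution on $I$. On that square, $\hat\zeta$ is the complex polynomial of degree less than $s$ solving
\begin{equation}\label{iv}
\sum_{x\in I}\mathbf e(x)[\hat w_1(x)-\hat w_0(x)\hat\zeta(x)]=0 .
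\end{equation}
It is set to zero if $\hat M=|I|^{-1}\sum_I\hat w_0\mathbf e\mathbf e^\top$ has an eigenvalue below $1/2$. Finally, $(\hat\kappa,\hat m_1)$ is a measurable minimizer of $\|\hat\zeta-\kappa'e^{2\ii m'}\|_D$ over $|\kappa'|\le1$ and $m'\in\mathcal C^s(L)$.

\subsection{An estimator for spherical latent covariance}\label{sec:est0}

If $T=\sigma^2I_2$, then $V(Y)^{-1/2}e^{\ii\Theta}=e^{\ii m}Y/\sigma$. This is a Gaussian field whose spectrum is locally shifted by $\nabla m$. It is estimated by $\hat U=\min(S^{-1/2},n^\eta)\,e^{\ii\Theta}$, extended off the grid by the nearest design point.

Let $K\ne0$ be a smooth, real, radial function, supported in the unit disc and orthogonal to all polynomials of degree at most $p$. Put $K_h(z)=h^{-2-\nu}K(z/h)$ and $c_K=(2+2\nu)\int\tilde K^2|k|^{-2-2\nu}\dd k$. With $\vartheta=1/(80\nu+40)$, let $\mathcal H$ be the set of powers of two in $[t^{2\vartheta},t^\vartheta]$, so that $|\mathcal H|\asymp\log n$. The gradient of the trend is estimated by
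\[
\hat J=\frac1{c_K|\mathcal H|}\sum_{h\in\mathcal H}\operatorname{Im}\big[\overline{K_h*\hat U}\ (\nabla K_h*\hat U)\big]
\]
at distance at least $2t^\vartheta$ from $\partial D$, and by $\hat J=0$ elsewhere. Let $\{e_k\}_{k\in\mathbb N_0^2}$ be the orthonormal basis of $L^2(D)$ with $e_k(x)\propto\cos(\pi k_1x_1)\cos(\pi k_2x_2)$, and set
\[
\hat m_0=\sum_{0<|k|\le\log n}\frac{e_k}{\pi^2|k|^2}\int_D\hat J\cdot\nabla e_k .
\]
The proposed estimator chooses between the two constructions:
\begin{equation}\label{est}
\hat m=\hat m_1\ \text{ if }\|\hat\zeta\|_D^2>1/\log n,\qquad\hat m=\hat m_0\ \text{ otherwise}.
\end{equation}

\section{Theoretical results}\label{sec:theory}

Section~\ref{sec:rates} gives the minimax rates, and Section~\ref{sec:avg} compares them with the behavior of local averages.

\subsection{Asymptotic results}\label{sec:rates}

Two assumptions are required.
\begin{enumerate}[{(A}1)]
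\item The parameters of the error process do not depend on $n$, with $\alpha>0$ and $\nu\ge1/2$.
\item The trend belongs to $\mathcal C^s(L)$, with $s>\nu+1$ and $L>0$.
\end{enumerate}
Assumption (A1) replaces the shrinking correlation of \citet{meilan2021} and allows an arbitrarily long range. For the exponential model, (A2) covers twice continuously differentiable trends. Define
\[
\mathcal R_n=\inf_{\check m}\sup_{m\in\mathcal C^s(L)}\E\,\LL(\check m,m),
\]
where the infimum is over all estimators, including those that use the true error parameters.

\begin{theorem}\label{main}
Consider model \textnormal{(\ref{model})} under \textnormal{(A1)} and \textnormal{(A2)}. As $n\to\infty$,
\[
\mathcal R_n\asymp
\begin{cases}
1&\text{under \textnormal{(W)}},\\[3pt]
\log\log n/\log n&\text{under \textnormal{(P)} with }\kappa=0,\\[3pt]
n^{-s/[(s+1)(\nu+1)]}&\text{under \textnormal{(P)} with }\kappa\ne0.
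\end{cases}
\]
Both rates under \textnormal{(P)} are attained by the estimator \textnormal{(\ref{est})}, which does not depend on $\mu$, $T$ or $\alpha$.
\end{theorem}

\begin{rem}
The first case is the classical Gaussian obstruction, included for comparison. The three cases correspond to the way in which a rotation of the response acts on the standardized latent process. It acts as a translation in the first case and as a rotation in the second. In the third, the rotations of the response are not induced by a group of rigid motions.
\end{rem}

\begin{rem}
The third rate is the usual one for surfaces observed with independent errors \citep{stone1982}, with $n$ replaced by $n^{1/(\nu+1)}\asymp t^{-2}$. This is the number of blocks at the scale where the fluctuations of $V(Y)$ are as large as the error in measuring it. The same effective sample size arises for a Mat\'ern process with a nugget \citep{tang2021}.
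\end{rem}

\begin{rem}\label{rem:rot}
On a square, the Cameron--Martin space of $Z_j$ is the Sobolev space of order $1+\nu$. Hence, smooth shifts of $Z$ give equivalent laws, and $Z$ is uniformly close to any given continuous function with positive probability \citep{bogachev1998}. In particular, $Y$ and $-Y$ have equivalent laws. The trends $m$ and $m+\pi$ therefore cannot be consistently distinguished under (P), even with known parameters.
\end{rem}

\subsection{Inconsistency of local averaging}\label{sec:avg}

The next result applies to the Nadaraya--Watson type estimator with a nonnegative kernel and any nonrandom bandwidth matrices. It also covers the local linear version whenever its weights satisfy the stated bound.

\begin{proposition}
Let $\check m(x)=\arg\sum_i\ell_{ni}(x)e^{\ii\Theta(X_i)}$, with nonrandom real weights such that $\sum_i\ell_{ni}(x)=1$ and $\sum_i|\ell_{ni}(x)|\le C_0$. Under \textnormal{(P)}, \textnormal{(A1)} and \textnormal{(A2)},
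\[
\liminf_{n\to\infty}\sup_{m\in\mathcal C^s(L)}\E\,\LL(\check m,m)>0.
\]
\end{proposition}

\begin{proof}
Take $g(x)=cx_1\in\mathcal C^s(L)$ with $0<c\le1/(2C_0)$. The sum $\sum_i\ell_{ni}e^{\ii g(X_i)}$ has modulus at least $1/2$; call its argument $g_n$. For every small $c'>0$, the events $\{\sup|\varepsilon-g|\le c'\}$ and $\{\sup|\varepsilon|\le c'\}$ have positive probability. If $m=0$ and the first occurs, or $m=g$ and the second occurs, then $\sup|\check m-g_n|\lesssim c'$. For $c'$ small enough, the triangle inequality gives a loss of at least $\LL(0,g)/9>0$ in one of the two situations.
\end{proof}

\section{Conclusions, limitations, and open problems}\label{sec:con}

Wrapped and projected errors can produce similar smoothed surfaces, yet they give opposite answers to the question of whether a trend can be learned from one map. Under wrapped errors, every reconstruction retains an error that denser sampling cannot remove. Under projected errors, the trend is recoverable up to rotation, but this requires the small-scale variation that local averaging discards.

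The result has several limitations. It is asymptotic, the tuning constants were chosen to simplify the proof, and no claim is made about finite-sample performance. The estimator uses $\nu$, $s$ and $L$, and relies on the projected Gaussian model holding at fine scales, with a regular grid and no measurement error. The constants are not uniform as $\kappa\to0$. The lower bounds hold for every $\nu>0$, whereas the upper bounds are proved only for $\nu\ge1/2$. Adaptation to the two smoothness parameters, irregular designs and the effect of a nugget are left open.

\section*{Appendix. Proof of Theorem 1}

Preliminary approximations are obtained in Sections A.1 and A.2. The upper bounds follow in Sections A.3 and A.4, and the lower bounds in Section A.5.

Let $n$ be large, put $\bar\nu=\min(\nu,1)$, and write $\|\cdot\|_q$ for the norm of $L^q(\PP)$. For a possibly random $R>0$, the notation $X=\OO(R)$ means that $\|X/R\|_q\le C_q$ for every finite $q$, uniformly in $n$, $m$, location and scale. An event is \emph{negligible} if its probability is $O(n^{-q})$ for every $q$. If $X=\OO(R)$ and $c>0$, then $|X|\le n^cR$ outside a negligible event, simultaneously for polynomially many such variables. All variables whose expectations are taken below are $\OO(n^C)$. Their restrictions to negligible events, and the conditional expectations of these restrictions, are therefore $\OO(n^{-q})$ for every $q$. Such terms are absorbed in the stated bounds.

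\subsection*{A.1\quad Decomposition into scales}

Let $\varphi_0$ be a smooth radial function on $\R^3$, supported in the unit ball, with $\tilde\varphi_0\ge0$ and $\int_0^\infty\tilde\varphi_0(\tau,0,0)\tau^{1+2\nu}\dd\tau=1$. Then
\[
f(k)=\int_0^\infty\tilde\varphi_0(\tau k,\tau\alpha)\,\tau^{1+2\nu}\dd\tau=f^{<r}(k)+f^{>r}(k),
\]
where the integral is split at $\tau=r$. The integrand is the Fourier transform of a function supported in $|x|\le\tau$. For $r\le1$ and every $q$,
\begin{equation}\label{split}
\int f^{<r}\asymp r^{2\nu},\qquad f^{>r}(k)\le C_qf(k)(1+r|k|)^{-q}.
\end{equation}
A \emph{scale} is a number $r=2^j\delta\le b$ with $j\ge0$. Realize $Y$ as a sum of independent Gaussian layers, so that $Y=Y^{<r}+Y^{>r}$ at every scale. Here $Y^{<r}$ is centered, has spectral density $f^{<r}T$, and is independent of $\F_r=\sigma(Y^{>r'}:r'\ge r)$. The restrictions of $Y^{<r}$, or of any layer in it, to sets at mutual distance at least $r$ are independent.

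\begin{lemma}\label{avg}
Let $h\le H$ be scales, $q\ge2$, and let $I$ consist of at least $c(H/\delta)^2$ lattice points in a square of side $CH$. Suppose that $\psi_x$ is a function of $\F_H$-measurable variables and of the values of $Y$ within distance $Ch$ of $x$. Put $M(h)=\max_I\|\psi_x\|_q$, and $M(r)=\max_I\|\E(\psi_x\mid\F_r)\|_q$ for $r>h$. Then, summing over scales,
\[
\Big\||I|^{-1}\sum_{x\in I}\psi_x\Big\|_q\lesssim\sum_{h\le r\le H}M(r)\,\frac rH .
\]
\end{lemma}

\begin{proof}
Let $\psi_x^h=\psi_x$ and $\psi_x^r=\E(\psi_x\mid\F_r)$ for $r>h$. Then $\psi_x=\psi_x^H+\sum_{h\le r<H}(\psi_x^r-\psi_x^{2r})$. Group the differences at scale $r$ into $O(H^2/r^2)$ squares of side $r$. Each square contributes a term of norm $\lesssim M(r)r^2/H^2$ to the average. Given $\F_{2r}$, these terms are centered and split into a bounded number of families, each consisting of independent variables. By the conditional Marcinkiewicz--Zygmund inequality, their sum has norm $\lesssim M(r)r/H$.
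\end{proof}

\subsection*{A.2\quad Local expansions}

A \emph{filter at scale $h$} is an even family $a$ of weights on lattice points with $|z|\le Ch$, which annihilates polynomials of degree less than $p$ and satisfies $\sum|a(z)|\lesssim h^{-\nu}$. Thus $d_\delta$ is a filter at scale $\delta$, and $a_0,a_1,a_2$ are filters at scale $t$. For $r\ge h$, put
\[
e_{h,r}=h^2+(h/r)^{1+1/\nu}.
\]
Every filter satisfies $|\tilde a(k)|\lesssim h^{-\nu}\min(1,h|k|)^p$. Combining this with (\ref{split}) and with $0\le|k|^{-2-2\nu}-f(k)\lesssim|k|^{-4-2\nu}$ gives, at a common location,
\begin{equation}\label{cov}
\begin{gathered}
aY=\OO(1),\qquad aY^{>r}=\OO[(h/r)^{p-\nu}]=\OO(e_{h,r}),\\
\Cov(aY^{<r},Y^{<r})=O(h^\nu),\qquad\Cov(aY^{<r},a'Y^{<r})=\langle a,a'\rangle T+O(e_{h,r}).
\end{gathered}
\end{equation}

Fix a lattice point $x$ and $h\in\{\delta,t\}$. Write $y=Y(x)$ and $\xi(z)=Y(x+z)-y$. For $|z|\le Ch$, the increment $\xi(z)$ is $\OO(h^\nu)$ if $\nu<1$, and $\OO(h\log n)$ otherwise. The approximations deteriorate near the zeros of $Y$, by an amount measured by
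\[
\varrho_h(y)=\Big(\frac{h^\nu}{h^\nu+|y|}\Big)^2\ \text{ if }\nu<1,\qquad
\varrho_h(y)=\frac{n^\eta h}{n^\eta h+|y|}\ \text{ if }\nu\ge1 .
\]
Let $\chi:\R^2\to[0,1]$ be smooth, equal to $0$ for $|y|\le1$ and to $1$ for $|y|\ge2$. Put $\chi_h(y)=\chi(y/h^{\bar\nu})$, $V^*=\chi_\delta V$ and $\bar V=P[V^*(Y)]$.

Consider a product, and its Gaussian counterpart,
\[
\Pi=g_0(y)\bar V(x)^{-j}\prod_la^{(l)}[g_l(Y)](x),\qquad
\phi=g_0V^{-j}\sum_{\text{pairings}}\ \prod_{\{l,l'\}}\langle a^{(l)},a^{(l')}\rangle\Gamma(g_l,g_{l'}).
\]
Here there are two or four filters $a^{(l)}$ at scale $h$, $g_l\in\{G,V\}$ and $g_0\in\{1,e^{2\ii G}\}$. Only two situations are needed.
\begin{itemize}
\item For $h=\delta$, $\Pi=(d_\delta[G(Y)])^2$ and $\phi=V$. Set $W(y)=(h^{\bar\nu}+|y|)^{-2}$.
\item For $h=t$, $\Pi/g_0$ is the untruncated $F_1$, $F_2$ or $F_3$, with $G(Y)$ and $\bar V$ in place of $\Theta$ and $S$. Set $W=1$. The respective values of $\phi/g_0$ are
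\begin{equation}\label{targets}
c_{01}\beta,\qquad c_{12}\gamma,\qquad c_{12}\gamma+2c_{01}c_{02}\beta^2 .
\end{equation}
\end{itemize}
The product $\Pi$ is only used on events where $V^*=V$ at all the values involved.

\begin{lemma}\label{local}
There is a random variable $\Psi=\OO[W(y)]$ such that:
\begin{enumerate}[(i)]
\item $\Pi=\Psi+\OO[W(y)\varrho_h(y)]$ on $\{|y|\ge n^\eta h^{\bar\nu}/2\}$, outside a negligible event;
\item for every scale $r\ge h$,
\[
\E[\Psi-\chi_h(y)\phi(y)\mid\F_r]=\OO\big(\E[W(y)\{\varrho_h(y)+e_{h,r}\}\mid\F_r]\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On the event in (i), $\max|\xi(z)|\le n^{-\eta/2}|y|$ outside a negligible event. Then $G$ has a smooth branch on a disc containing the values involved, and the reduction modulo $2\pi$ has no effect on its differences. With $\deg G=0$ and $\deg V=-2$, we have $|\nabla^lg|\lesssim|y|^{\deg g-l}$ there for $l\ge1$. If $\nu<1$, Taylor's formula yields
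\begin{align}
a[g(Y)]&=\nabla g(y)\cdot aY+\tfrac12\sum_za(z)\,\xi(z)^\top\nabla^2g(y)\xi(z)+\OO(|y|^{\deg g-1}\varrho_h),\label{tay1}\\
\bar V/V(y)&=1+\nabla\log V(y)\cdot\sum_zP(z)\xi(z)+\OO(\varrho_h)\qquad(h=t).\label{tay2}
\end{align}
The middle terms are $\OO(|y|^{\deg g-1}\varrho_h^{1/2})$ and $\OO(\varrho_h^{1/2})$, respectively.

If $\nu\ge1$, both formulas hold with the middle terms deleted. This is immediate for (\ref{tay2}). For (\ref{tay1}), expand $g$ to order $p-1$. Write $\xi=\xi_1+\xi_2$, where $\xi_1$ is the Taylor polynomial of degree $\lceil\nu\rceil-1$. By the spectral representation, its coefficients are $\OO(1)$ and $\xi_2=\OO(h^\nu\log n)$. For $2\le l<p$,
\[
\sum_za(z)\xi(z)^{\otimes l}=\OO(h^{l-1}\log^pn+h^{p-\nu}).
\]
The first term bounds the products containing $\xi_2$, and the second bounds the monomials of degree at least $p$ in $\xi_1^{\otimes l}$. Since $h$ and $h/|y|$ are $\lesssim n^{-\eta}$, all nonlinear terms and the Taylor remainder contribute
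\[
\OO\big(|y|^{\deg g}\{h|y|^{-2}+h^{-\nu}n^{-\eta p}\}\log^pn\big).
\]
This is $\OO(|y|^{\deg g-1}\varrho_h)$, because $\eta p\ge2\nu+3$ and $y=\OO(1)$.

Multiplying the expansions and inserting the factor $\chi_h(y)$ gives (i), with $\Psi=\Psi_0+\Psi_1$ and
\[
\Psi_0=\chi_h(y)g_0(y)V(y)^{-j}\prod_l\nabla g_l(y)\cdot a^{(l)}Y .
\]
Put $\omega=h^\nu/(h^{\bar\nu}+|y|)$, so that $\omega\le1$ and $\omega^2\le\varrho_h$. The term $\Psi_0$ is an even homogeneous polynomial in the $a^{(l)}Y$, whose coefficients $g(y)$ satisfy $h^{l\nu}|\nabla^lg|\lesssim W\omega^l$. The term $\Psi_1$ vanishes if $\nu\ge1$. Otherwise, it collects the products with exactly one middle term. It is then a finite sum of terms $g(y)Q(h^{-\nu}\xi)$, with $h^{l\nu}|\nabla^lg|\lesssim W\omega^{l+1}$. Each $Q$ is a homogeneous polynomial of odd degree with bounded sum of absolute coefficients. Since all weights are even, $Q$ is invariant under $\xi\mapsto\xi(-\,\cdot)$. In particular, $\Psi=\OO(W)$.

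For (ii), apply conditionally on $\F_r$ the Gaussian integration by parts formula
\[
\E\Big[g(y)\prod_lN_l\Big]=\sum_{\mathcal J}\E\Big[\Big\{\prod_{l\in\mathcal J}\Cov(N_l,y)\cdot\nabla\Big\}g(y)\Big]\,\E\prod_{l\notin\mathcal J}N_l ,
\]
where $\mathcal J$ ranges over the subsets of indices. The $N_l$ are components of $a^{(l)}Y$ or, if $\nu<1$, of $h^{-\nu}\xi(z)$. In both cases they are $\OO(1)$, and their conditional covariances with $y$ are $O(h^\nu)$.

Consider first $\Psi_0$. By (\ref{cov}) and Isserlis' formula, the terms with $\mathcal J=\emptyset$ give $\E(\chi_h\phi\mid\F_r)+\OO[e_{h,r}\E(W\mid\F_r)]$. If $|\mathcal J|=1$, the remaining product has odd degree and conditional mean $\OO(e_{h,r})$. If $|\mathcal J|\ge2$, the term is $\OO[\E(W\omega^2\mid\F_r)]$.

For $\Psi_1$, the terms with $\mathcal J\ne\emptyset$ satisfy this last bound too. By (\ref{split}),
\[
\E[h^{-\nu}\xi(z)\mid\F_r]=h^{-\nu}\nabla Y^{>r}(x)z+\OO[(h/r)^{2-\nu}],
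\]
and the linear part is $\OO(1)$. If this mean were exactly linear, the conditional law would be invariant under $\xi\mapsto-\xi(-\,\cdot)$, which changes the sign of $Q$. Hence $\E(Q\mid\F_r)=\OO[(h/r)^{2-\nu}]$. Finally,
\[
\omega(h/r)^{2-\nu}\le\omega^2+(h/r)^{4-2\nu}\le\varrho_h+e_{h,r},
\]
because $4-2\nu\ge1+1/\nu$ for $1/2\le\nu<1$.
\end{proof}

\subsection*{A.3\quad Upper bound for $\kappa\ne0$}

The value of $\kappa$ plays no role until the last paragraph of this section. Fix a design point $x$ where (\ref{pseudo}) is available, and put
\[
u=t^\nu\asymp\delta/t,\qquad y_0=Y^{>t}(x),\qquad V_0=V(y_0)\asymp|y_0|^{-2},\qquad\varrho_0=\varrho_t(y_0).
\]
Let $\G=\{|y_0|\ge n^\eta t^{\bar\nu}\}\in\F_t$. Since $y_0$ has a bounded density,
\begin{equation}\label{bad}
\PP(\G^c)\lesssim n^{2\eta}t^{2\bar\nu},\qquad\text{where }n^\eta\lesssim t^{-1/15}.
\end{equation}
On $\G$, outside a negligible event, $|Y-y_0|\le n^{-\eta/2}|y_0|$ at all lattice points within distance $Ct$ of $x$. Hence Lemma~\ref{local}(i) applies at those points, and $W$ and $\varrho_h$ may be evaluated at $y_0$.

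\medskip\noindent\emph{Step 1: the local variance.} We show that on $\G$, at every point within distance $Ct$ of $x$ where $S$ is defined,
\begin{equation}\label{fine}
S-\bar V=\OO(uV_0),\qquad\E(S-\bar V\mid\F_t)=\OO[uV_0(\varrho_0+t)].
\end{equation}
Let $\psi=1_\G V_0^{-1}[(d_\delta\Theta)^2-V^*(Y)]$. By (A2), $d_\delta m=O(\delta)$, so removing the trend changes $\psi$ by $\OO(\delta)$. Lemma~\ref{local} with $h=\delta$ gives $\psi=\OO(1)$ and
\[
\E(\psi\mid\F_r)=\OO[1_\G\varrho_\delta(y_0)+\delta+(\delta/r)^{1+1/\nu}],\qquad\delta\le r\le t .
\]
On $\G$, $\varrho_\delta(y_0)\lesssim u\varrho_0$, since $2\nu\ge1$. Moreover, $\delta\asymp ut\asymp(\delta/t)^{1+1/\nu}$. Taking $r=t$ proves the second part of (\ref{fine}). Lemma~\ref{avg}, with $h=\delta$, $H=t$ and $M(r)\lesssim u+(\delta/r)^{1+1/\nu}$, proves the first.

\medskip\noindent\emph{Step 2: the statistics $F_j$.} Let $F$ be one of them, with denominator $S^j$, and write $g_0$ for $g_0(Y(x))$. Before truncation, $g_0F$ is a product of some of the factors
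\[
A'=V_0^{-1/2}A\ \text{ (or its square)},\qquad B_l'=V_0^{-3/2}B_l,\qquad C'=g_0\,[S(x)/V_0]^{-j}.
\]
In $C'$, truncate the ratio to $[1/2,2]$. On $\G$, this matters only on a negligible event. Let $A'',B_l'',C''$ be the same factors with $G(Y)$ and $\bar V$ in place of $\Theta$ and $S$. On $\G$, their product is $\Pi$ outside a negligible event. By (\ref{tay1}) and (\ref{fine}), all these factors are $\OO(1)$ on $\G$, and there
\begin{gather*}
A'-A''=\OO(t),\qquad\E(B_l'-B_l''\mid\F_t)=\OO(\varrho_0+t),\\
C'-C''=-j\,g_0(y_0)(S-\bar V)/V_0+\OO(\varrho_0).
\end{gather*}
The first relation uses $a_0m=O(t)$. The last uses that $u$, $\bar V/V_0-1$ and $g_0-g_0(y_0)$ are $\OO(\varrho_0^{1/2})$. By (\ref{fine}), it implies $\E(C'-C''\mid\F_t)=\OO(\varrho_0+t)$.

By the choice of $\Lambda$, the factors $A',B_1',B_2',C'$ depend on $Y^{<t}$ through four sets at mutual distance at least $t$. They are thus conditionally independent given $\F_t$, and so are their doubly primed versions. The truncation at $n^\eta$ is inactive on $\G$ outside a negligible event. Multiplying conditional means and using Lemma~\ref{local}(i), we obtain $\E(g_0F-\Psi\mid\F_t)=\OO(\varrho_0+t)$ on $\G$. On $\G^c$ we have $|F|\le n^\eta$, $\Psi=\OO(1)$ and $\varrho_0\gtrsim n^{-2\eta}$. Therefore, everywhere,
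\[
\E(g_0F-\Psi\mid\F_t)=\OO(n^{3\eta}\varrho_0+t).
\]

Now put $\psi_x=g_0F-\phi(Y(x))$ and $\varrho=\varrho_t(Y(x))$. By (\ref{bad}), $\|\psi_x\|_2\lesssim1$. Also, $1-\chi_t(Y(x))\lesssim\varrho$, and $\varrho_0=\OO(\varrho)$ because $Y(x)-y_0=\OO(u)$. Lemma~\ref{local}(ii) then gives, for $t\le r\le b$,
\begin{equation}\label{coarse}
\|\E(\psi_x\mid\F_r)\|_2\lesssim(t/r)^{1+1/\nu}+t+n^{4\eta}\|\E(\varrho\mid\F_r)\|_2 .
\end{equation}

\medskip\noindent\emph{Step 3: averaging.} If $\nu\ge1$, the bounded density of $Y(x)$ gives $\|\varrho\|_2\lesssim n^\eta t\log n$. If $\nu<1$, it gives $\E\varrho\lesssim t^{2\nu}\log n$. In the latter case, the conditional density of $Y(x)$ is $\lesssim r^{-2\nu}$ by (\ref{split}), so $\E(\varrho\mid\F_r)\lesssim(t/r)^{2\nu}\log n$. These two bounds imply $\|\E(\varrho\mid\F_r)\|_2\lesssim t^{2\nu}r^{-\nu}\log n$.

In both cases, the last term of (\ref{coarse}) is $\lesssim n^{6\eta}t\,r^{\lambda-1}$, and $n^{6\eta}\asymp b^{-\lambda}$. For bounded nonrandom weights $\ell_x$, Lemma~\ref{avg} yields
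\begin{equation}\label{key}
\Big\||I|^{-1}\sum_{x\in I}\ell_x\psi_x\Big\|_2\lesssim\sum_{t\le r\le b}\big[(t/r)^{1+1/\nu}+t+b^{-\lambda}t\,r^{\lambda-1}\big]\frac rb\lesssim\frac tb .
\end{equation}
By (\ref{identity}), (\ref{pseudo}) and (\ref{targets}), the same bound holds with $\hat w_0-w(Y)$ or $\hat w_1-w(Y)\zeta$ in place of $\psi$.

\medskip\noindent\emph{Step 4: the trend.} Since $t/b\to0$, the basis $\mathbf e$ is uniformly bounded on its square. As $w\ge1$, (\ref{key}) and Chebyshev's inequality show that $\hat M$ has an eigenvalue below $1/2$ with probability $\lesssim t^2/b^2$. Let $\zeta_0$ be the Taylor polynomial of $\zeta$ on the square, so that $|\zeta-\zeta_0|\lesssim b^s\asymp t/b$. By (\ref{iv}), outside that event the coefficient vector of $\hat\zeta-\zeta_0$ is
\[
\hat M^{-1}|I|^{-1}\sum_I\mathbf e\,\big\{[\hat w_1-w(Y)\zeta]+w(Y)(\zeta-\zeta_0)-[\hat w_0-w(Y)]\zeta_0\big\}.
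\]
Using (\ref{key}) again and summing over the squares,
\begin{equation}\label{zeta}
\E\|\hat\zeta-\zeta\|_D^2\lesssim t^2/b^2\asymp n^{-s/[(s+1)(\nu+1)]}.
\end{equation}

Suppose that $\kappa\ne0$, and let $R=\|\hat\zeta-\zeta\|_D$. By definition, $\|\hat\kappa e^{2\ii\hat m_1}-\zeta\|_D\le2R$, so $\big||\hat\kappa|-|\kappa|\big|\le2R$. Hence $\|e^{2\ii g}-1\|_D\le4R/|\kappa|$, where $g=\hat m_1-m-c$ for a suitable constant $c$. The function $g$ has a bounded Lipschitz constant. If $R$ is below a fixed threshold, it follows that $|e^{2\ii g}-1|\le1$ on $D$. Then $g$ stays within $\pi/6$ of a single multiple of $\pi$, and $\LL(\hat m_1,m)\lesssim R^2$. Above the threshold this inequality is trivial. Finally, by (\ref{zeta}), the rule (\ref{est}) selects $\hat m_0$ with probability $\lesssim t^2/b^2$. The bound for $\kappa\ne0$ follows.

\subsection*{A.4\quad Upper bound for $\kappa=0$}

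Now $\zeta=0$, so by (\ref{zeta}) the rule (\ref{est}) selects $\hat m_1$ with probability $\lesssim(t/b)^2\log n$. It suffices to study $\hat m_0$.

Let $T=\sigma^2I_2$ and $U=e^{\ii m}(\mu/\sigma+Z)$. On $\G$, (\ref{fine}) gives $S/V(Y)-1=\OO(u+t^{\bar\nu}|y_0|^{-1}\log n)$, whence $\hat U-U=\OO(t^{\bar\nu}\log n)$. On $\G^c$, both $|\hat U|$ and $|U|$ are at most $n^\eta$ outside a negligible event. Using (\ref{bad}), and the bound on increments between grid points, $\|\hat U(x)-U(x)\|_4\lesssim t^{1/10}$. Consequently, each summand of $\hat J(x)$ differs from
\[
J_h(x)=\operatorname{Im}\big[\overline{K_h*U}\ (\nabla K_h*U)\big](x)
\]
by at most $Ch^{-1-2\nu}t^{1/10}\le Ct^{1/20}$ in $L^2(\PP)$.

Fix $x$ and put $\ell=\nabla m(x)$. For $|z|\le h$, the function $e^{\ii[m(x+z)-m(x)]}-1-\ii\ell\cdot z$ equals, up to $O(h^s)$, a polynomial of degree less than $s$ and size $O(h^2)$. Likewise, $\mu/\sigma+Z(x+z)$ equals a polynomial of degree less than $\nu$, up to $\OO(h^\nu\log n)$. The kernels annihilate the product of these polynomials, and also $(1+\ii\ell\cdot z)\mu/\sigma$. Thus, in $K_h*U(x)$ and $h\nabla K_h*U(x)$, we may replace $U(x+z)$ by $e^{\ii m(x)}(1+\ii\ell\cdot z)Z(x+z)$, with error $\OO(h^{s-\nu}+h^2\log n)$. Expanding in $\ell$ and using $s>\nu+1$, there is $c>0$ such that
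\[
J_h=N_h+Q_h\nabla m+\OO(h^c),\qquad N_h=\operatorname{Im}\big[\overline{K_h*Z}\ (\nabla K_h*Z)\big].
\]
The entries of $hN_h$ and of the matrix $Q_h$ are finite sums of products of two fields $K'_h*Z_j$. Here $K'$ is one of $K$, $\partial_lK$, $z_lK$, $z_l\partial_{l'}K$, scaled like $K$. All of them annihilate polynomials of degree less than $p$.

If $U$ is replaced by $e^{\ii\ell\cdot x}Z(x)$, the mean of $J_h$ is $2\int k\,\tilde K_h(k)^2f(k-\ell)\dd k$. Its value and derivative at $\ell=0$ give $\E N_h=0$ and
\[
\E Q_h=(2+2\nu)\int\tilde K_h(k)^2\frac{|k|^2}{(\alpha^2+|k|^2)^{2+\nu}}\dd k\ I_2=[c_K+O(h^2)]I_2 .
\]
For $h\le h'$, Plancherel's identity bounds the squared $L^2(\R^2)$ norm of the cross-covariance function of $K'_h*Z_j$ and $K''_{h'}*Z_j$ by
\[
C(hh')^{-2\nu}\int(h|k|)^{2p}|\tilde K''(h'k)|^2|k|^{-4-4\nu}\dd k\lesssim(h/h')^{2p-2\nu}h'^2\le h^2 .
\]
Let $\varphi$ be a nonrandom vector field on $D$ with $|\varphi|\le1$. By Isserlis' formula, the covariance of $\int\varphi\cdot N_h$ and $\int\varphi\cdot N_{h'}$ is $O(h/h')$, and the variance of $\int\varphi\cdot Q_h\nabla m$ is $O(h^2)$. Now $\sum_{h\le h'}h/h'\lesssim|\mathcal H|$. All other errors, including the omitted boundary strip, are polynomially small in $n$. Hence
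\[
\E\Big[\int_D\varphi\cdot(\hat J-\nabla m)\Big]^2\lesssim\frac1{\log n}.
\]
Green's formula gives $\int me_k=(\pi|k|)^{-2}\int\nabla m\cdot\nabla e_k$, and $|\nabla e_k|\lesssim|k|$. Therefore
\[
2\,\E\,\LL(\hat m_0,m)\le\E\Big\|\hat m_0-m+\int_Dm\Big\|_D^2\lesssim\sum_{0<|k|\le\log n}\frac1{|k|^2\log n}+\frac{\|\nabla m\|_D^2}{\log^2n}\lesssim\frac{\log\log n}{\log n}.
\]

\subsection*{A.5\quad Lower bounds}

The idea is to compensate a change of trend by a change of the latent process that leaves the data unaltered, and to bound the cost of that change.

Write $\varepsilon=G_0(Z)$, with $G_0(y)=\mu+\sigma y_1$ under (W). Under (P), let $Z$ now denote $T^{-1/2}Y$, which only adds a constant mean, and let $G_0(y)=\arg(T^{1/2}y)$. If $\Omega$ is the rotation by $\pi/2$ and $M=T/\sqrt{\det T}$, then $\nabla G_0(y)=\Omega y/(y^\top My)$.

Put $P_*=1-(1-P)^p$ and $\bar Z=P_*Z$. The weights of $P_*$ are even, add up to one, and satisfy
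\begin{equation}\label{pstar}
\sum|P_*|\le2^p,\qquad\max|P_*|\lesssim\frac1{nt^2},\qquad\E|Z-\bar Z|^2\lesssim\int\min(1,t|k|)^{2p}f(k)\dd k\lesssim t^{2\nu}.
\end{equation}

\medskip\noindent\emph{Step 1: a compensating field.} Let $\mathcal B_r$ be the disc of radius $r$ around $y_*=(1,0)$. We construct a smooth map $\VV$ with
\begin{equation}\label{lift}
\nabla G_0(y)\cdot\VV(y,\bar y)=1,\qquad y,\bar y\in\mathcal B_{1/4},
\end{equation}
and set $v(x)=\VV(Z(x),\bar Z(x))$. Under (W), take $\VV=(1/\sigma,0)^\top$. If $\kappa=0$, take $\VV=\Omega y$. If $\kappa\ne0$, put $\omega=\bar y^\top M\bar y/|\bar y|^2$ and $N=M-\omega I_2$, and take
\[
\VV(y,\bar y)=\chi_1(\bar y)\chi_2(y)\,\Omega\Big[\omega y+2N\bar y+\frac{(y-\bar y)^\top N(y-\bar y)}{|y|^2}\,y\Big].
\]
The smooth cutoff $\chi_1$ equals one on $\mathcal B_{1/4}$ and is supported in $\mathcal B_{1/3}$. The cutoff $\chi_2$ equals one on $\mathcal B_{1/2}$ and is supported in $\mathcal B_{2/3}$. Since $\bar y^\top N\bar y=0$, the inner product of the bracket with $y$ is $y^\top My$, which proves (\ref{lift}). Moreover, all derivatives of $\VV$ are bounded, and
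\begin{equation}\label{anti}
\partial_y\VV(y,\bar y)=\chi_1(\bar y)\,\omega\,\Omega\ \text{ is antisymmetric when }y=\bar y .
\end{equation}

\medskip\noindent\emph{Step 2: its cost.} On the lattice $\delta\mathbb Z^2$, the components of $Z$ have spectral density $f_\delta(k)=\sum_{j\in\mathbb Z^2}f(k+2\pi j/\delta)$ on the torus $\BB=[-\pi/\delta,\pi/\delta)^2$, of area $|\BB|=4\pi^2n$. Let $|k|$ be the distance to the origin in $\BB$, $[k]=1+|k|$ and $g=1/f_\delta$. Termwise differentiation gives $f_\delta\asymp[k]^{-2-2\nu}$ and $|\nabla^jf_\delta|\lesssim[k]^{-j}f_\delta$. Thus $|\nabla^2g|\lesssim[k]^{2\nu}$, and
\begin{equation}\label{sym}
\tfrac12[g(k+l)+g(k-l)]\le g(k)+C|l|^2([k]+|l|)^{2\nu}.
\end{equation}

Since $g$ is bounded, the Gaussian space of the lattice field contains centered vectors $Z^*(x)$ with $\Cov[Z^*(x),Z(x')]=1_{x=x'}I_2$. Their components have spectral density $g/|\BB|^2$. Let $\partial_x$ denote differentiation with respect to $Z(x)$. For a finitely supported real function $\varphi$ on the lattice, define
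\[
\dv(\varphi v)=\sum_x\varphi(x)[v(x)\cdot Z^*(x)-\tr\partial_xv(x)].
\]
Gaussian integration by parts gives
\begin{equation}\label{ibp}
\E\sum_x\varphi(x)v(x)\cdot\partial_x\Phi=\E[\Phi\dv(\varphi v)]
\end{equation}
for Lipschitz functions $\Phi$ of finitely many $Z(x)$.

Let $\Sigma$ be defined by $\E[v(x)\cdot v(0)]=\int_\BB e^{\ii k\cdot x}\Sigma(\mathrm dk)$. Put $\check\varphi(l)=\delta^2\sum_x\varphi(x)e^{\ii l\cdot x}$ and $|\varphi|_a^2=\int_\BB|\check\varphi(l)|^2|l|^{2a}\dd l$, so that $|\varphi|_0^2=4\pi^2n^{-1}\sum\varphi^2$. The formula for the second moment of a divergence \citep[Proposition 1.3.1]{nualart2006} reads here
\begin{equation}\label{second}
\E[\dv(\varphi v)^2]=\frac1{(2\pi)^4}\iint|\check\varphi(l)|^2g(k+l)\dd l\,\Sigma(\mathrm dk)+\sum_{x,x'}\varphi(x)\varphi(x')\,\E\tr[\partial_{x'}v(x)\partial_xv(x')].
\end{equation}

\begin{lemma}\label{info}
Let $(n_0,n_1)$ be $(1,1)$ under \textnormal{(W)}, $(1,\log n)$ if $\kappa=0$, and $(t^{-2},\log n)$ if $\kappa\ne0$. Then
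\[
\E[\dv(\varphi v)^2]\lesssim n_0|\varphi|_0^2+n_1|\varphi|_1^2+|\varphi|_{1+\nu}^2 .
\]
\end{lemma}

\begin{proof}
The function $|\check\varphi|$ is even and $\Sigma(\BB)\lesssim1$. By (\ref{sym}), the first term of (\ref{second}) is at most
\begin{equation}\label{first}
\mathcal E\sum_x\varphi(x)^2+C|\varphi|_1^2\int[k]^{2\nu}\Sigma(\mathrm dk)+C|\varphi|_{1+\nu}^2,\qquad\mathcal E=\frac1{|\BB|}\int g\dd\Sigma .
\end{equation}
Under (W), $\Sigma$ is an atom at the origin, $\mathcal E=O(1/n)$, and the trace term vanishes. If $\kappa=0$, then $\Sigma$ is an atom at the origin plus $2f_\delta(k)\dd k$. Hence $\int[k]^{2\nu}\dd\Sigma\lesssim\log n$ and $\mathcal E=2+O(1/n)$, while the trace term is $-2\sum\varphi^2$. This settles the first two cases.

Let $\kappa\ne0$. Write $D_k=\partial_y+\tilde P_*(k)\partial_{\bar y}$, and evaluate all derivatives of $\VV$ at $(Z(0),\bar Z(0))$. In the Wiener chaos expansion of a smooth functional, the kernel of order $q$ is its expected $q$th derivative divided by $q!$ \citep[Section 1.2]{nualart2006}. Therefore $\Sigma=\sum_{q\ge0}\Sigma_q$, where $\Sigma_q$ is the image under $(k_1,\dots,k_q)\mapsto k_1+\dots+k_q$ of
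\[
\rho_q(k_1,\dots,k_q)\prod_jf_\delta(k_j)\dd k_j,\qquad\rho_q=\frac1{q!}\,|\E D_{k_1}\cdots D_{k_q}\VV|^2 .
\]
The function $\rho_q$ is symmetric, and even in each argument. The functionals $D_{k_1}\cdots D_{k_j}\VV$ have uniformly bounded Malliavin derivatives of each fixed order. Their chaos expansions thus give, for $j\le2$ and every fixed $a$,
\begin{equation}\label{chaos}
\sup_{k_1,\dots,k_j}\ \sum_{q\ge j}q^a\int\rho_q\prod_{i>j}f_\delta(k_i)\dd k_i\le C_a .
\end{equation}
In particular, $\int[k]^{2\nu}\dd\Sigma\lesssim1+\int[k]^{2\nu}f_\delta\lesssim\log n$.

Apply (\ref{sym}) with $k$ the largest of $k_1,\dots,k_q$ and $l$ a signed sum of the others. The average of $g(\pm k_1\pm\dots\pm k_q)$ over all signs is then at most
\[
\sum_jg(k_j)+Cq^{2+2\nu}\sum_{i\ne j}[k_i]^{2\nu}|k_j|^2 .
\]
Integrate against $\rho_q\prod f_\delta$ and sum over $q\ge1$. Since $gf_\delta=1$, the first part gives exactly $\int_\BB\E|D_k\VV|^2\dd k$. By (\ref{chaos}), the second part is at most
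\[
C\int_\BB[k]^{2\nu}f_\delta\int_\BB|l|^2f_\delta\lesssim n^{1-\bar\nu}\log^2n\lesssim t^{-2}.
\]
The term $q=0$ is bounded. Let $A=\partial_y\VV$ and $B=\partial_{\bar y}\VV$, so that $\partial_xv(0)=A1_{x=0}+BP_*(x)$. Parseval's identity and (\ref{pstar}) give
\[
\mathcal E\le\sum_x\E|\partial_xv(0)|^2+\frac C{nt^2}\le\E|A|^2+\frac{C'}{nt^2}.
\]
Similarly, the trace term in (\ref{second}) is at most $[\E\tr A^2+C/(nt^2)]\sum\varphi^2$. By (\ref{anti}) and (\ref{pstar}),
\[
\E(|A|^2+\tr A^2)=\tfrac12\E|A+A^\top|^2\lesssim\E|Z-\bar Z|^2\lesssim t^{2\nu}\asymp\frac1{nt^2}.
\]
Adding the trace term to (\ref{first}), and using $\sum\varphi^2\asymp n|\varphi|_0^2$, completes the proof.
\end{proof}

\medskip\noindent\emph{Step 3: a Bayes risk bound.} Take orthonormal, compactly supported, tensor product wavelets of class $C^{\lceil s\rceil}$ \citep{daubechies1992}. Keep those supported in $D$; their number at each level $j\ge j_0$ is $\asymp4^j$. Such a wavelet $\varphi$ has integral zero and $\sup|\varphi|\lesssim2^j$. If $2^j\le1/\delta$, then $|\varphi|_a^2\lesssim4^{ja}$ for $0\le a\le1+\nu$. For integers $a\le\lceil s\rceil$, this follows from Parseval's identity applied to lattice differences, and the other values follow by interpolation.

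Let $m_\theta=\sum\theta_\varphi\varphi$, summed over a set of levels to be chosen. The coefficients are independent of each other and of $Z$. At level $j$ they have density $q_j(\theta)=\tau_j^{-1}\cos^2[\pi\theta/(2\tau_j)]$ on $[-\tau_j,\tau_j]$, whose Fisher information is $\pi^2/\tau_j^2$. Suppose that
\begin{equation}\label{holder}
\sum_j2^{j(s+1)}\tau_j\le c
\end{equation}
for a sufficiently small constant $c$. Then $m_\theta\in\mathcal C^s(L)$ and $|m_\theta|\le1/2$. Writing $\Delta=m_{\theta'}-m_\theta$, which has integral zero,
\[
\LL(m_{\theta'},m_\theta)=1-\Big|\int_De^{\ii\Delta}\Big|\ge\frac12\iint\{1-\cos[\Delta(x)-\Delta(x')]\}\dd x\dd x'\gtrsim|\theta'-\theta|^2 .
\]
Replacing an estimator by the closest $m_{\theta'}$ multiplies its loss by at most four. Hence, it suffices to bound from below the Bayes risk of each coefficient.

Let $\Upsilon=(1-\max|Z(x)-y_*|/c_0)_+$, the maximum being over the lattice points of $[-1,2]^2$. By (\ref{pstar}), $c_0$ can be fixed so that $\Upsilon>0$ forces $Z(x),\bar Z(x)\in\mathcal B_{1/4}$ at all lattice points of $D$. By Remark~\ref{rem:rot}, $\E\Upsilon\gtrsim1$. For $\varphi$ at level $j$, consider
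\[
\mathcal D=\frac\partial{\partial\theta_\varphi}-\sum_x\varphi(x)v(x)\cdot\partial_x .
\]
By (\ref{lift}), $\mathcal D$ annihilates all the responses on $\{\Upsilon>0\}$. Also, $|\mathcal D\Upsilon|\lesssim2^j$ almost everywhere. Let $\hat\theta$ be a smooth function of the responses, regarded as a point of the $n$-torus. Integrate $\mathcal D[\Upsilon(\theta_\varphi-\hat\theta)]$ by parts, in $\theta_\varphi$ and through (\ref{ibp}). This gives
\[
\E\Upsilon=\E\Big[(\hat\theta-\theta_\varphi)\Big\{\mathcal D\Upsilon+\Upsilon\frac{q_j'}{q_j}(\theta_\varphi)+\Upsilon\dv(\varphi v)\Big\}\Big].
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{info},
\[
\E(\hat\theta-\theta_\varphi)^2\gtrsim\big(\tau_j^{-2}+n_0+4^jn_1+4^{j(1+\nu)}\big)^{-1}.
\]
Smooth functions are dense in $L^2$ of the marginal law of the responses, so this holds for every estimator. Consequently,
\begin{equation}\label{lower}
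\mathcal R_n\gtrsim\sum_j\frac{4^j}{\tau_j^{-2}+n_0+4^jn_1+4^{j(1+\nu)}} .
\end{equation}

\medskip\noindent\emph{Step 4: choice of levels.} In each of the following cases, (\ref{holder}) holds if the constant $c'$ is small enough.

Under (W), use the single level $j_0$ with $\tau_{j_0}=c'$. Then $\mathcal R_n\gtrsim1$, and the reverse inequality is trivial.

If $\kappa=0$, use all levels $j\ge j_0$ with $4^{js}\le\log n$, and $\tau_j=c'2^{-j}(\log n)^{-1/2}$. Their number is $\asymp\log\log n$, and each contributes at least a constant times $1/\log n$ to (\ref{lower}).

If $\kappa\ne0$, use one level with $2^j\asymp1/b$, and $\tau_j=c't$. Since $b^{s+1}\asymp t$ and $s>\nu$, the denominator in (\ref{lower}) is $\lesssim t^{-2}$. Therefore
\[
\mathcal R_n\gtrsim t^2/b^2\asymp n^{-s/[(s+1)(\nu+1)]},
\]
which completes the proof of Theorem~\ref{main}.\hfill$\square$

\end{document}
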